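\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}

\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\XC}{\mathcal X}
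\newcommand{\YC}{\mathcal Y}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathsf E}
\newcommand{\PO}{\mathsf P}

\begin{document}

\title{A Short Proof of Consistency for Learning by\\
Composite Proximal Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combettes, Salzo, and Villa proved that least-squares estimators
over a countable dictionary are consistent when the penalty combines
hard constraints, a sparsity term, and a power term of order
$r\in\left]1,2\right]$. We give a short, self-contained proof of all
parts of their theorem. The sample enters only through its matrix of
second moments, which is controlled by a variance computation. One
deterministic inequality then gives the convergence of the
prediction functions and, with Fatou's lemma, that of the
coefficients. No modulus of convexity, subdifferential, variational
principle, or exponential inequality is needed, and the conditions
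on the parameters are weaker than the original ones.
\end{abstract}

\section{Introduction}

A standard way to estimate a regression function from independent
observations $(X_i,Y_i)_{1\leq i\leq n}$ is to expand it in a
dictionary $(\phi_k)_{k\in\KK}$ and to fit the coefficients by
penalized least squares. In \cite{CSV}, Combettes, Salzo, and Villa
take as coefficients an approximate minimizer $\widehat u_n$ over
$\ell^2(\KK)$ of
\begin{equation}
\label{e:problem}
(\mu_k)_{k\in\KK}\mapsto
\frac1n\sum_{i=1}^n\Big|\sum_{k\in\KK}\mu_k\phi_k(X_i)-Y_i\Big|^2
+\lambda_n\sum_{k\in\KK}g_k(\mu_k),
\quad\text{with}\quad g_k=\iota_{C_k}+\sigma_{D_k}+h_k.
\end{equation}
Here the interval $C_k$ constrains the $k$th coefficient, the
interval $D_k$ determines how it is thresholded, and the convex
function $h_k$ dominates $\eta\abs{\cdot}^r$. Their main theorem
\cite[Theorem~2.4]{CSV} states that the resulting prediction
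functions converge, in probability or almost surely, to the best
predictor compatible with the constraints. It also states that the
coefficients converge in $\ell^r(\KK)$ if that predictor has an
expansion with finite penalty. This extends the analysis of the
elastic net in \cite{DDR}, where $r=2$.

The proof in \cite{CSV} compares $\widehat u_n$ with the minimizer
$u_{\lambda_n}$ of the penalized expected risk. It uses a bound on
the modulus of total convexity of $\norm{\cdot}_r^r$ taken from
\cite{CSVb}, a study of the path $\lambda\mapsto u_\lambda$, a
representer and stability theorem based on subdifferential calculus
and Ekeland's principle, and Bernstein's inequality in Hilbert
spaces. The Banach space theory of \cite{CSVb} also proceeds by
stability, and we know of no other earlier approach that covers the
whole theorem. Related results concern well-specified models with a
squared norm penalty \cite{RBM} or an $\ell^1$ penalty \cite{RBHR}.

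We show that neither $u_\lambda$ nor any of these four tools is
needed.
\begin{itemize}
\item
We compare $\widehat u_n$ with a fixed vector. This gives a single
inequality, \eqref{e:basic}, from which all four convergence
statements follow. The only results used without proof are the
projection theorem, weak sequential compactness of balls in Hilbert
spaces, Fatou's lemma, and the convergence of nonnegative
supermartingales.
\item
The same argument weakens the hypotheses. The tolerance
$\varepsilon_n$ in the minimization of \eqref{e:problem} need only
be $o(1)$ for the prediction functions and $o(\lambda_n)$ for the
coefficients. In the almost sure statements, $\log n$ can be replaced
by $(\log n)^p$ for any $p>1/2$.
\end{itemize}

The individual devices are known, and our contribution is to show
that together they suffice. Greenshtein and Ritov \cite{GR} bound
the deviation of the empirical risk by viewing it as a quadratic form
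in the coefficient vector augmented by $-1$, and Hilbert--Schmidt
estimates of empirical second moments are used in \cite{DDR}.
Comparison with a fixed solution followed by weak compactness is the
classical convergence argument for Tikhonov regularization; see
\cite{Jal,RBM} for its use with random data. Localizing a minimizer
along a segment is the argument of \cite[Lemma~2]{HP}. Deriving norm
convergence from Fatou's lemma follows Novinger \cite{Nov} and, for
weighted power penalties, \cite[Lemma~2]{GHS}. The supermartingale
we use is of the kind constructed by Robbins and Siegmund \cite{RS}.

Section~\ref{sec:main} contains the assumptions and the theorem, and
Section~\ref{sec:proof} contains the proof. The algorithmic results
of \cite{CSV} are independent of the consistency theorem and are not
discussed here.

\medskip\noindent
{\bfseries Notation.}
The set $\KK$ is finite or countable, $r^*=r/(r-1)$, and
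$\norm{\cdot}_r$ is the $\ell^r$ norm, so that
$\norm{\cdot}_2\leq\norm{\cdot}_r$ for $r\leq2$. For $D\subset\RR$,
the function $\iota_D$ equals $0$ on $D$ and $+\infty$ elsewhere,
and $\sigma_D(\mu)=\sup_{d\in D}d\mu$. We write $\dom\varphi$ for the
set where $\varphi<+\infty$, and call $u$ an $\varepsilon$-minimizer
of $\varphi$ if $\varphi(u)\leq\inf\varphi+\varepsilon$.

\section{Problem setting and main result}
\label{sec:main}

We work in the framework of \cite[Assumption~2.1]{CSV}.

\begin{assumption}\
\label{ass}
\begin{enumerate}[label=\textup{(\alph*)}]
\item
The pairs $(X_i,Y_i)_{i\geq1}$ are i.i.d.\ on a probability space
$(\Omega,\mathfrak A,\PO)$ and take values in $\XC\times\YC$, where
$\XC$ is a measurable space and $\YC\subset[-b,b]$ is an interval.
The law of $X_1$ is $P_\XC$, and the risk of $f\in L^2(P_\XC)$ is
$R(f)=\EE\abs{f(X_1)-Y_1}^2$.
\item
The functions $\phi_k\colon\XC\to\RR$ are measurable and
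$\Phi(x)=(\phi_k(x))_{k\in\KK}$ satisfies
$\norm{\Phi(x)}_2\leq\kappa<+\infty$ for every $x\in\XC$. Thus
$Au=\scal{u}{\Phi(\cdot)}$ defines a bounded linear operator
$A\colon\ell^2(\KK)\to L^2(P_\XC)$.
\item
$r\in\left]1,2\right]$ and $\eta>0$. For every $k\in\KK$,
$g_k=\iota_{C_k}+\sigma_{D_k}+h_k$, where $C_k$ is a closed interval
containing $0$, $D_k$ is a nonempty compact interval,
$h_k\colon\RR\to\RR$ vanishes at $0$, and $h_k-\eta\abs{\cdot}^r$ is
convex and nonnegative. Furthermore,
$\sum_{k\in\KK}\dist(0,D_k)^{r^*}<+\infty$.
\item
For $u=(\mu_k)_{k\in\KK}\in\ell^2(\KK)$,
\begin{equation}
F(u)=R(Au),\quad
\widehat F_n(u)=\frac1n\sum_{i=1}^n\abs{\scal{u}{\Phi(X_i)}-Y_i}^2,
\quad G(u)=\sum_{k\in\KK}g_k(\mu_k),
\end{equation}
and $\CC$ is the closure of
$A\big(\ell^2(\KK)\cap\prod_{k\in\KK}C_k\big)$ in $L^2(P_\XC)$.
\item
The numbers $\lambda_n>0$ and $\varepsilon_n\geq0$ tend to $0$. At
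every point of $\Omega$, $\widehat u_n$ is an
$\varepsilon_n$-minimizer of $\widehat F_n+\lambda_nG$, and
$\widehat f_n=A\widehat u_n$.
\end{enumerate}
\end{assumption}

\begin{remark}\
\begin{enumerate}
\item
In the notation of \cite{CSV}, $\varepsilon_n=\varepsilon(\lambda_n)$
and $\widehat u_n=\widehat u_{n,\lambda_n}(Z_n)$. If $\widehat u_n$
is not chosen measurably, convergence in probability below is
understood in outer probability.
\item
Since $\dist(0,D_k)=(\inf D_k)_++(\sup D_k)_-$, our summability
condition is that of \cite[Lemma~A.1(c)]{CSV}. It is implied by the
condition printed in \cite[Assumption~2.1(b)]{CSV}, which has
$(\inf D_k)_-$ in place of $(\sup D_k)_-$. It makes $G$ well defined,
with values in $\left]-\infty,+\infty\right]$; see \eqref{e:young}.
\item
The functions $h_k$ are finite, as stipulated after
\cite[(1.3)]{CSV} and used in the proof of
\cite[Proposition~3.2(i)]{CSV}. This cannot simply be dropped. With
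the single feature $\phi=1$, and with $Y_1=1$, $C=\RR$, and
$h=\iota_{\{0\}}$, every estimator is $0$ whereas the best predictor
in $\CC$ is $1$.
\end{enumerate}
\end{remark}

The target of the estimation is described by the following standard
facts, which also appear in \cite[Propositions~2.3 and~3.2(i)]{CSV}.

\begin{proposition}
\label{p:target}
Under Assumption~\ref{ass}, $R$ has a unique minimizer $f_\CC$ over
$\CC$, and:
\begin{enumerate}
\item
$\norm{f-f_\CC}_{L^2}^2\leq R(f)-R(f_\CC)$ for every $f\in\CC$.
\item
$A(\dom G)\subset\CC$ and $\inf F(\dom G)=R(f_\CC)$.
\end{enumerate}
\end{proposition}

In particular, the set $S=\Argmin_{\dom G}F$ is given by
\begin{equation}
\label{e:S}
S=\{u\in\dom G\mid Au=f_\CC\}.
\end{equation}

\begin{theorem}
\label{t:main}
Let Assumption~\ref{ass} hold and let $p>1/2$.
\begin{enumerate}
\item
If $1/(\lambda_n^{2/r}n^{1/2})\to0$, then
$\norm{\widehat f_n-f_\CC}_{L^2}\to0$ in probability.
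\item
If $(\log n)^p/(\lambda_n^{2/r}n^{1/2})\to0$, then
$\norm{\widehat f_n-f_\CC}_{L^2}\to0$ almost surely.
\item
If $f_\CC\in A(\dom G)$, then $G$ has a unique minimizer $u^\dag$
over $S$, and $Au^\dag=f_\CC$. If in addition
$\varepsilon_n/\lambda_n\to0$, then
$\norm{\widehat u_n-u^\dag}_r\to0$
\begin{enumerate}
\item
in probability, provided that $1/(\lambda_nn^{1/2})\to0$;
\item
almost surely, provided that $(\log n)^p/(\lambda_nn^{1/2})\to0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item
The case $p=1$ contains \cite[Theorem~2.4]{CSV}. The conditions on
$\lambda_n$ are then the same, while \cite{CSV} requires
$\varepsilon_n=o(\lambda_n^{4/r})$ in (i),
$\varepsilon_n=o(\lambda_n^2)$ in (iii)(a), and
$\varepsilon_n=O(1/n)$ in (ii) and (iii)(b). In both parts of (iii)
this implies $\varepsilon_n/\lambda_n\to0$, because $\lambda_n\to0$
and $n\lambda_n\to+\infty$.
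\item
The condition $\varepsilon_n=o(\lambda_n)$ cannot be relaxed to
$\varepsilon_n=O(\lambda_n)$. With the single feature $\phi=0$ and
$g=\abs{\cdot}^2$, we have $u^\dag=0$, and $\widehat u_n=1$ is a
$\lambda_n$-minimizer.
\item
The proof remains valid if the bounds $\kappa$ and $b$ are replaced
by the conditions $\Phi(\XC)\subset\ell^2(\KK)$ and
$\EE(\norm{\Phi(X_1)}_2^2+Y_1^2)^2<+\infty$. This moment then takes
the place of $(\kappa^2+b^2)^2$.
\end{enumerate}
\end{remark}

\section{Statistical analysis}
\label{sec:proof}

Assumption~\ref{ass} holds in all of this section. We first
normalize the penalty. Set $d_k=\dist(0,D_k)$ and
$c_k=(2/\eta)^{r^*-1}d_k^{r^*}$. By Young's inequality,
$d_k\abs{\mu}\leq(\eta/2)\abs{\mu}^r+c_k$, and hence
\begin{equation}
\label{e:young}
(\forall\mu\in\RR)\quad
g_k(\mu)\geq\eta\abs{\mu}^r-d_k\abs{\mu}
\geq\frac\eta2\abs{\mu}^r-c_k,
\quad\text{with}\quad\sum_{k\in\KK}c_k<+\infty.
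\end{equation}
Replacing each $g_k$ by $g_k+c_k$ adds a finite constant to $G$,
which affects neither the estimators nor the statements to be proved.
We therefore assume from now on that
\begin{equation}
\label{e:coercive}
(\forall k\in\KK)\quad g_k\geq\frac\eta2\abs{\cdot}^r,
\qquad\text{so that}\qquad G\geq\frac\eta2\norm{\cdot}_r^r\geq0.
\end{equation}
Each $g_k$ is lower semicontinuous and strictly convex on its domain.
Thus $G$ is strictly convex on $\dom G$, and
$0\in\dom G\subset\ell^r(\KK)$.

\begin{proof}[Proof of Proposition~\ref{p:target}]
Let $f^\dag(X_1)=\EE(Y_1\mid X_1)$. Then
$R=\norm{\cdot-f^\dag}_{L^2}^2+R(f^\dag)$, so the unique minimizer of
$R$ over the nonempty closed convex set $\CC$ is the projection
$f_\CC$ of $f^\dag$ onto $\CC$.

(i): We have $R(f)-R(f_\CC)=\norm{f-f_\CC}_{L^2}^2+
2\scal{f-f_\CC}{f_\CC-f^\dag}$, and the last term is nonnegative by
the projection theorem.

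(ii): The set $\dom G$ lies in $\ell^2(\KK)\cap\prod_{k}C_k$ and
contains the finite truncations of every element of that set. Hence
$A(\dom G)$ is a dense subset of $\CC$, and the claim follows from
the continuity of $R$.
\end{proof}

The next lemma gives both the existence of $u^\dag$ and a criterion
for convergence to it.

\begin{lemma}
\label{l:fatou}
Assume that $S\neq\varnothing$. Then $G$ has a unique minimizer
$u^\dag$ over $S$, and $\norm{v_n-u^\dag}_r\to0$ for every sequence
$(v_n)_{n\geq1}$ in $\dom G$ such that
\begin{equation}
\label{e:minimizing}
\norm{Av_n-f_\CC}_{L^2}\to0\quad\text{and}\quad
\varlimsup G(v_n)\leq\inf G(S).
\end{equation}
\end{lemma}

\begin{proof}
Since $S$ is convex and $G$ is strictly convex, there is at most one
minimizer. Let $v_n=(\nu_{n,k})_{k\in\KK}$ satisfy
\eqref{e:minimizing}. Such sequences exist: take a minimizing
sequence of $G$ in $S$. It therefore suffices to show that every
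subsequence of $(v_n)_{n\geq1}$ has a further subsequence that
converges in $\ell^r(\KK)$ to a minimizer.

By \eqref{e:coercive}, the sequence is bounded in $\ell^r(\KK)$,
hence in $\ell^2(\KK)$. We may thus pass to a further subsequence
that converges weakly in $\ell^2(\KK)$ to some
$v=(\nu_k)_{k\in\KK}$. Then $Av=f_\CC$, $\nu_{n,k}\to\nu_k$ for
every $k$, and $v\in\ell^r(\KK)$. Since
$\abs{s-t}^r\leq2\abs{s}^r+2\abs{t}^r$, \eqref{e:coercive} gives
\begin{equation}
g_k(\nu_{n,k})+\frac\eta2\abs{\nu_k}^r
-\frac\eta4\abs{\nu_{n,k}-\nu_k}^r\geq0.
\end{equation}
Apply Fatou's lemma to the sum of these terms over $k$, use the lower
semicontinuity of $g_k$, and cancel $(\eta/2)\norm{v}_r^r$. This
yields
\begin{equation}
G(v)\leq\varliminf\Big(G(v_n)-\frac\eta4\norm{v_n-v}_r^r\Big)
\leq\inf G(S)-\frac\eta4\varlimsup\norm{v_n-v}_r^r.
\end{equation}
In particular $v\in\dom G$, so $v\in S$ by \eqref{e:S} and
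$G(v)\geq\inf G(S)$. Hence $v$ minimizes $G$ over $S$ and
$\norm{v_n-v}_r\to0$.
\end{proof}

We now prove a deterministic version of the theorem.

\begin{proposition}
\label{p:det}
Let $\lambda_n>0$, $\varepsilon_n\geq0$, and $\delta_n\geq0$ be
arbitrary sequences tending to $0$. For every $n\geq1$, let
$F_n\colon\ell^2(\KK)\to\left[0,+\infty\right[$ be a convex function
such that
\begin{equation}
\label{e:pert}
(\forall u\in\ell^2(\KK))\quad
\abs{F_n(u)-F(u)}\leq\delta_n(1+\norm{u}_2^2),
\end{equation}
and let $u_n$ be an $\varepsilon_n$-minimizer of $F_n+\lambda_nG$.
\begin{enumerate}
\item
If $\delta_n/\lambda_n^{2/r}\to0$, then
$\norm{Au_n-f_\CC}_{L^2}\to0$.
\item
If $S\neq\varnothing$ and $(\delta_n+\varepsilon_n)/\lambda_n\to0$,
then $\norm{u_n-u^\dag}_r\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u\in\dom G$. The inequality
$F_n(v)+\lambda_nG(v)\leq F_n(u)+\lambda_nG(u)+\varepsilon_n$ holds
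for $v=u$ and for $v=u_n$, hence by convexity on the whole segment
$[u,u_n]$, which therefore lies in $\dom G$. By \eqref{e:pert} and
Proposition~\ref{p:target}, every $v\in[u,u_n]$ satisfies
\begin{equation}
\label{e:basic}
\norm{Av-f_\CC}_{L^2}^2+\lambda_nG(v)
\leq F(u)-R(f_\CC)+\lambda_nG(u)+\varepsilon_n
+\delta_n\big(2+\norm{u}_2^2+\norm{v}_2^2\big).
\end{equation}

(i): Since $F_n\geq0$, comparing $u_n$ with $0$ gives
\begin{equation}
\frac\eta2\lambda_n\norm{u_n}_2^r\leq\lambda_nG(u_n)
\leq F(0)+\delta_n+\lambda_nG(0)+\varepsilon_n=O(1).
\end{equation}
Thus $\delta_n\norm{u_n}_2^2=O(\delta_n/\lambda_n^{2/r})\to0$, and
\eqref{e:basic} with $v=u_n$ yields
\begin{equation}
(\forall u\in\dom G)\quad
\varlimsup\norm{Au_n-f_\CC}_{L^2}^2\leq F(u)-R(f_\CC).
\end{equation}
The infimum of the right-hand side is $0$ by
Proposition~\ref{p:target}(ii).

(ii): Set $\rho_n=\norm{u_n-u^\dag}_r$ and
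$v_n=u^\dag+(u_n-u^\dag)/(1+\rho_n)$. Then $v_n\in[u^\dag,u_n]$ and
$\norm{v_n}_2\leq\norm{u^\dag}_2+1$. Since $F(u^\dag)=R(f_\CC)$,
\eqref{e:basic} with $u=u^\dag$ and $v=v_n$ gives
\begin{equation}
\norm{Av_n-f_\CC}_{L^2}^2+\lambda_nG(v_n)
\leq\lambda_n\big(G(u^\dag)+o(1)\big).
\end{equation}
Both terms on the left are nonnegative, so \eqref{e:minimizing}
holds. By Lemma~\ref{l:fatou},
$\rho_n/(1+\rho_n)=\norm{v_n-u^\dag}_r\to0$, and hence $\rho_n\to0$.
\end{proof}

It remains to verify \eqref{e:pert} for the empirical risk. We use
the fact that a nonnegative supermartingale converges almost surely
to a finite limit \cite[Chapter~11]{Wil}.

\begin{lemma}
\label{l:moments}
There are random variables $\Delta_n\geq0$ such that, everywhere on
$\Omega$,
\begin{equation}
\label{e:dev}
(\forall u\in\ell^2(\KK))\quad
\abs{\widehat F_n(u)-F(u)}\leq\Delta_n(1+\norm{u}_2^2).
\end{equation}
They satisfy $\EE\Delta_n^2\leq(\kappa^2+b^2)^2/n$ and, for every
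$p>1/2$, $\Delta_n=O((\log n)^p/n^{1/2})$ almost surely.
\end{lemma}

\begin{proof}
Let $\LL$ be $\KK$ with one index added. For $s\in\ell^2(\LL)$, write
$s\otimes s=(s_js_k)_{j,k\in\LL}\in\ell^2(\LL\times\LL)$, so that
$\scal{s\otimes s}{t\otimes t}=\scal{s}{t}^2$. Set
\begin{equation}
W_i=(\Phi(X_i),Y_i)\otimes(\Phi(X_i),Y_i),\quad
T_n=\sum_{i=1}^n(W_i-\EE W_i),\quad
\Delta_n=\frac{\norm{T_n}_2}{n}.
\end{equation}
With $\bar u=(u,-1)$, we have
$\abs{\scal{u}{\Phi(X_i)}-Y_i}^2=\scal{W_i}{\bar u\otimes\bar u}$.
Hence $\widehat F_n(u)-F(u)=\scal{T_n}{\bar u\otimes\bar u}/n$, and
\eqref{e:dev} is the Cauchy--Schwarz inequality.

The $W_i$ are i.i.d.\ and
$\tau=\EE\norm{W_1-\EE W_1}_2^2\leq\EE\norm{W_1}_2^2
\leq(\kappa^2+b^2)^2$. Expanding the square gives
\begin{equation}
\label{e:variance}
\EE\big(\norm{T_{n+1}}_2^2\mid W_1,\ldots,W_n\big)
=\norm{T_n}_2^2+\tau,
\end{equation}
so $\EE\Delta_n^2=\tau/n$. The sequence $a_n=n(\log(n+1))^{2p}$
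increases and $\sum_n1/a_n<+\infty$. By \eqref{e:variance},
\begin{equation}
M_n=\frac{\norm{T_n}_2^2}{a_n}+\sum_{m>n}\frac{\tau}{a_m}
\end{equation}
is therefore a nonnegative supermartingale. It is almost surely
bounded, and $\Delta_n^2\leq M_na_n/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The first assertion of (iii) follows from \eqref{e:S} and
Lemma~\ref{l:fatou}. We treat the four convergence statements
together by setting
\begin{equation}
(\theta_n,e_n)=
\begin{cases}
\big(\lambda_n^{2/r},\,\norm{\widehat f_n-f_\CC}_{L^2}\big)
&\text{in (i) and (ii)};\\
\big(\lambda_n,\,\norm{\widehat u_n-u^\dag}_r\big)
&\text{in (iii)}.
\end{cases}
\end{equation}
Fix $t>0$. There is an integer $j\geq1$ such that
\begin{equation}
\label{e:transfer}
(\forall n\geq j)(\forall\omega\in\Omega)\quad
\Delta_n(\omega)\leq\theta_n/j\quad\Rightarrow\quad
e_n(\omega)\leq t.
\end{equation}
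Otherwise, choose a counterexample $(n_j,\omega_j)$ for every $j$. In
view of \eqref{e:dev}, the functions $\widehat F_{n_j}$ and the points
$\widehat u_{n_j}$ taken at $\omega_j$, with the parameters
$\lambda_{n_j}$, $\varepsilon_{n_j}$, and $\Delta_{n_j}(\omega_j)$,
would contradict Proposition~\ref{p:det}.

In (i) and (iii)(a), \eqref{e:transfer}, Chebyshev's inequality, and
Lemma~\ref{l:moments} give, for $n\geq j$,
\begin{equation}
\PO[e_n>t]\leq\PO[\Delta_n>\theta_n/j]
\leq\frac{j^2(\kappa^2+b^2)^2}{n\theta_n^2}\to0.
\end{equation}
In (ii) and (iii)(b), Lemma~\ref{l:moments} gives
$\Delta_n/\theta_n\to0$ on an event of probability one. On that
event, \eqref{e:transfer} yields $\varlimsup e_n\leq t$ for every
$t>0$.
\end{proof}

\end{document}
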